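# On the Price of Gating: The Optimal Retrieval Exponent of a Constant-Gate State Space Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** State space models (SSMs) rely on a decay gate to handle long contexts, but Tong et al. (2026) showed that this gate also slows the learning of in-context retrieval. We ask how much gating retrieval requires. We study their task, in which memorized labels are flipped with probability $\epsilon$, on an infinite i.i.d. context whose target is uniform among the last $W\ge2$ tokens. We prove that one linear recurrent layer with a constant, stable, invertible transition $A$ has error at least $\epsilon(1-\epsilon)|\det A|^{W/((W-1)\epsilon)}$. This holds for all features and readouts, even in exact arithmetic. A scalar gate attains the exponent: with $N$ state coordinates and gate $e^{-1/\tau}$, the optimal error is $\exp(-(1+o(1))N/(\epsilon\tau))$ when $1\ll\tau\ll N$ and $1\ll W\ll N$. For random labels, the exponent of Tong et al.'s layer can therefore be doubled, and no constant-gate layer with the same total decay does better. Input-dependent transitions taking $o(W)$ values leave the exponent unchanged. With many more than $W$ values, or with a second layer, bounded total decay suffices for vanishing error when $W\ll N$. Our results concern what a layer can represent, not how it is trained.

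## 1 Introduction

Linear-time sequence models such as Mamba (Gu and Dao, 2023) compress the context into a state of fixed size, and a gate shrinks that state at every step. Tong et al. (2026) identify two opposing effects of the gate. Strong decay attenuates distant tokens, which prolongs a memorization plateau in training. Weak decay lets distractors accumulate, which ruins retrieval on long contexts. In their layer, with key dimension $d$ and decay time $\tau$, a recent token is retrieved with error about $e^{-d/\tau}$, and retrieval fails beyond distance $\Theta(\tau\log(d/\tau))$.

These limits were computed for identity features, a scalar gate and a linear readout. One might hope that a better design gets the same accuracy from far less decay, and Tong et al. suggest richer transitions as a candidate. Memory lower bounds that count bits do not settle this, since they do not involve the gate and say nothing about real-valued states. We measure gating by the *total rate* $R=\mathbb E[-\log|\det A|]$, which equals $d/\tau$ for their layer, and determine what a given rate can achieve on an infinite context. We show the following.

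- One layer with a constant transition has error at least $\epsilon(1-\epsilon)\exp(-\frac{W}{W-1}\frac R\epsilon)$, regardless of state size, features, readout or precision.
- A scalar gate attains the exponent $R/\epsilon$ when $1\ll\tau\ll N$ and $W\ll N$. The readout uses exhaustive search. For $W\ll\tau$ and fixed $R$, a few threshold tests come within a factor $O_\epsilon(\sqrt R)$ of the bound as $N,W\to\infty$.
- The same exponent limits selective transitions that take $o(W)$ values. When $W\ll N$, a diagonal gate with $2N$ values has vanishing error at the optimal rate, the entropy of the label noise. Two layers with constant gates have vanishing error at any rate above $\log2$.

**Related work.** Earlier limits on recall count memory bits (Jelassi et al., 2024; Arora et al., 2024; Wang et al., 2026) or analyze a particular update and readout. The principle that contraction limits the information stored per token is known (Feng and Hu, 2009; MacKay et al., 2018), and we use it as a lemma. It gives no error bound once $R$ exceeds the entropy of a label. Our new step is a symmetry argument that gives an error floor at every rate. See Appendix A for further credit.

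## 2 Theory: Retrieval on a gating budget

We state the results here and prove them in Appendix B. Logarithms are natural, and $H(p)$ is the binary entropy.

### 2.1 Task

We index tokens by their distance $j=1,2,\dots$ from the query. The keys $x_j\sim\mathcal N(0,I/d)$ are independent. A fixed map $y$ gives each key a label $\pm1$, and token $j$ displays $\tilde y_j=\eta_jy(x_j)$. The signs $\eta_j$ are independent of each other and of the keys, with $\Pr(\eta_j=-1)=\epsilon\in(0,1/2]$. We call a token with $\eta_j=-1$ an *exception*.

The distance $\Delta$ is uniform on $\{1,\dots,W\}$, independent of the tokens and hidden from the model. Given the query $x_\Delta$, the model must output $\tilde y_\Delta$. We write $\mathrm{Err}$ for the probability that it fails.

The model may memorize $y$ for free. We therefore write tokens as $\xi_j=(x_j,\eta_j)$, and the task is to recover $\eta_\Delta$. Memorization alone has error $\epsilon$. The case $\epsilon=1/2$ is the long-context setting of Tong et al. Our lower bounds hold for every key distribution.

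### 2.2 Model

A *layer* updates a state $s\in\mathbb R^N$ by
$$s\leftarrow A(\xi)s+\phi(\xi).$$
Here $A$ and $\phi$ are measurable, and each $A(\xi)$ is invertible with operator norm at most 1. After a change of basis, this includes every constant invertible $A$ with spectral radius below 1. The state at query time is
$$S=\sum_{j\ge1}A(\xi_1)\cdots A(\xi_{j-1})\,\phi(\xi_j),\tag{1}$$
which we assume converges almost surely. The *readout* is any measurable, possibly randomized, function of $(S,x_\Delta)$.

A context of length $\ell$ gives the $\ell$th partial sum of (1). Thus $\mathrm{Err}$ is the limiting error as $\ell\to\infty$ whenever the readout's output probability is continuous in the state.

The *gating rate* is
$$R=\mathbb E\big[-\log|\det A(\xi)|\big].$$
A scalar gate $A=\gamma I_N$ with $\gamma=e^{-1/\tau}$ has $R=N/\tau$. Its attenuation at distance $\Delta$ is $\alpha=e^{-\Delta R/N}$, the quantity that controls the plateau in Tong et al.'s Proposition 4.

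Their long-context model reads only the label row of its state. It is the layer with $N=d$, $A=\gamma I$, $\phi=\gamma\tilde yx$ and readout $\mathrm{sign}(x_\Delta^\top S)$. For $\epsilon=1/2$, their Lemma 6 gives the conditional error
$$\Phi\Big(-\gamma^\Delta\|x_\Delta\|\sqrt{d\Big/\textstyle\sum_{j\ne\Delta}\gamma^{2j}}\Big),$$
where $\Phi$ is the Gaussian distribution function. As $\tau,R\to\infty$, this yields $\mathrm{Err}=e^{-(1+o(1))R}$ for $W\ll\tau$, and $\mathrm{Err}\to1/2$ for $W\gg\tau\log R$.

### 2.3 Constant gates

**Proposition 1 (Error floor).** *Let $W\ge2$. Every layer with constant $A$, with any readout, satisfies*
$$\mathrm{Err}\ \ge\ \epsilon(1-\epsilon)\exp\Big(-\frac{W}{W-1}\cdot\frac R\epsilon\Big).$$

To see why, imagine a context that contains the queried key twice, once with each label, at two random positions in the window. One extra token turns either hypothesis about the label into this context. Because the state is additive, the extra token is no easier to detect than it would be next to an unrelated key, and the gate limits how detectable a token can be. Both hypotheses are therefore close to one common distribution, so they overlap.

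Uncertainty about the position is essential. For $W=1$, the layer $s\leftarrow s/2+\eta$ has zero error at rate $\log 2$.

The next result shows that a scalar gate reaches the exponent of the floor.

**Proposition 2 (A scalar gate suffices).** *For every $\epsilon\in(0,1/2]$ and $\zeta\in(0,1/10)$ there is a constant $C$ with the following property. If $\tau\ge C$, $R=N/\tau\ge C$ and $W\le\zeta^2N/2$, then some layer with $A=e^{-1/\tau}I_N$ has a readout with*
$$\mathrm{Err}\le\exp\big(-(1-6\zeta)R/\epsilon\big).$$

Letting $\zeta\to0$ and comparing with Proposition 1 gives our main result.

**Corollary 3 (Optimal exponent).** *Fix $\epsilon$. Let $\tau$, $N/\tau$ and $W$ tend to infinity, with $W=o(N)$. The infimum of the error over all features and readouts with gate $e^{-1/\tau}I_N$ is*
$$\exp\Big(-(1+o(1))\frac{N}{\epsilon\tau}\Big).$$
*The same holds if the infimum also ranges over all constant transitions, of any dimension, with rate at most $N/\tau$.*

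For $\epsilon=1/2$ and $N=d$, the optimal exponent is $2d/\tau$, twice that of Tong et al.'s layer. It is available for every window $W=o(d)$, so the gate alone does not force their locality scale $\tau\log(d/\tau)$.

The readout behind Proposition 2 is expensive. For shorter windows a simple one is enough.

**Proposition 4 (An explicit readout).** *Fix $R\ge\epsilon$ and put $k=\lfloor R/\epsilon\rfloor$. Let $N\to\infty$ with $\tau=N/R$ and $W=o(\tau)$. There are layers with gate $e^{-1/\tau}I_N$, whose readout compares $k$ state coordinates with thresholds, such that*
$$\limsup\mathrm{Err}\le k!/k^k\le e\sqrt k\,e^{-k}.$$

The layer is a decaying Bloom filter for the exceptions.

**Interim summary.** In the regime of Corollary 3, error $\delta$ costs a gating rate of $(1+o(1))\,\epsilon\log(1/\delta)$. Several heads with different decay times, rotations and general constant matrices all pay this price. We next ask what avoids it.

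### 2.4 Selective gates and depth

A small amount of input dependence does not change the exponent.

**Proposition 5 (Few transition values).** *Suppose $A(\xi)$ takes at most $M$ values, which need not commute and may depend on both key and label. If $\theta=(4M/(\epsilon W))^{1/3}<1$, then every readout satisfies*
$$\mathrm{Err}\ \ge\ (1-\theta)^2\,\epsilon(1-\epsilon)\exp\Big(-\frac{R}{(1-\theta)^2\epsilon}\Big).$$

Corollary 3 therefore extends to all transitions with $M=o(W)$. Once $M\gg W$, most tokens in the window can have a transition of their own, and the floor disappears.

**Proposition 6 (Many transition values).** *For every $N$ there is a layer with diagonal $A(\xi)$ taking at most $2N$ values, with $R=H(\epsilon)$ and $\mathrm{Err}\le W/(2N)$. Conversely, every layer and readout satisfy $R\ge H(\epsilon)-H(\mathrm{Err})$.*

This layer gates a single coordinate, by the probability that the memorized map assigns to the observed label. It forgets in proportion to its surprise.

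A second layer can replace selectivity, because its writes may depend on the state of the first. For two layers we add the rates and the state sizes.

**Proposition 7 (Two layers).** *Fix $R>\log2$ and let $W=o(N)$. There are two-layer models with at most $N$ state coordinates, an ungated first layer, and a second layer with a constant scalar gate of rate $R$, whose error tends to 0 as $N\to\infty$, uniformly over context lengths $\ell\ge W$.*

## 3 Discussion

Tong et al. ask whether a scalar gate is too simple for long-context retrieval. For one layer at a fixed total rate, in the regime of Corollary 3, a constant matrix gives the same error exponent as a scalar. What helps is directing the decay at particular keys, through a highly selective gate or an earlier layer.

Our results have several limits. They assume independent tokens and an infinite context, and we have run no experiments. We do not show that gradient descent finds our constructions. The floor is numerically small when $R$ is large, as it is in large models with default gates. Proposition 5 does not cover gates with a continuum of values, and we do not determine the optimal error when $W$ is of order $N$ or larger.

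## References

- S. Arora et al. Simple linear attention language models balance the recall-throughput tradeoff. ICML, 2024.
- *Attention spoils recurrence: reversing memory roles in hybrid language models.* arXiv:2612.21548, 2026.
- B. Bloom. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 1970.
- J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete*, 1979.
- L. Carter, R. Floyd, J. Gill, G. Markowsky and M. Wegman. Exact and approximate membership testers. STOC, 1978.
- D.-J. Feng and H. Hu. Dimension theory of iterated function systems. *Comm. Pure Appl. Math.*, 2009. arXiv:1002.2036.
- S. Ganguli, D. Huh and H. Sompolinsky. Memory traces in dynamical systems. *PNAS*, 2008.
- D. Gaver and P. Lewis. First-order autoregressive gamma sequences and point processes. *Adv. Appl. Probab.*, 1980.
- A. Gu and T. Dao. Mamba: linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
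- S. Jelassi, D. Brandfonbrener, S. Kakade and E. Malach. Repeat after me: Transformers are better than state space models at copying. ICML, 2024.
- A. Joseph and A. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inf. Theory*, 2012.
- M. MacKay, P. Vicol, J. Ba and R. Grosse. Reversible recurrent neural networks. NeurIPS, 2018.
- M. Naor and E. Yogev. Tight bounds for sliding Bloom filters. *Algorithmica*, 2015.
- J. Rissanen and G. Langdon. Arithmetic coding. *IBM J. Res. Dev.*, 1979.
- W. L. Tong, A. Lotfi, E. Abbe, K. Vaggelakos, V. Banna, E. Littwin, J. Susskind, C. Pehlevan and E. Malach. On the importance of gating: memorization vs. in-context learning in state space models. arXiv:2609.16540, 2026.
- J. Wang, L. Brunswic and B. Sengupta. What exact recall costs, and what it misses. arXiv:2612.13325, 2026.

## Appendix A: Related Work

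**Limits on recall.** Jelassi et al. (2024) and Arora et al. (2024) bound copying and recall by the number of state bits. Wang et al. (2026) bound recall summed over lags for memories with finitely many states. Ganguli et al. (2008) bound the Fisher memory of linear networks with internal noise. Tong et al. (2026) and arXiv:2612.21548 compute signal and interference for specific gated updates. Proposition 1 assumes neither finite precision nor internal noise, and it covers all features and readouts.

**Forgetting and information.** MacKay et al. (2018) argue that recurrent networks which never forget cannot solve a simple repetition task at all lengths, and they count forgotten bits by logarithms of gates. For a finite alphabet, $I(S;\xi_1)$ is the projection entropy of Feng and Hu (2009). For constant contractive $A$, the bound $I(S;\xi_1)\le R$ follows from their Theorem 2.3. Lemma 8 is a version of this known bound, proved here for completeness.

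**Filters and codes.** Approximate membership costs about $\log(1/\delta)$ nats per stored item (Bloom, 1970; Carter et al., 1978), and Naor and Yogev (2015) treat sliding windows. Our task only asks about keys that are present, so this cost is not inherent in it, as Proposition 6 shows. Proposition 1 says that a constant gate must pay the membership cost anyway, once per exception. Our constructions borrow least-squares decoding of random superpositions (Joseph and Barron, 2012), the exponential law of shot noise (see Gaver and Lewis, 1980), and arithmetic coding (Rissanen and Langdon, 1979).

## Appendix B: Detailed Theory

We write $[X]$ for the law of $X$, and $[X\mid\xi_i=a]$ for its law when token $i$ is set to $a$. We use standard properties of relative entropy: joint convexity, data processing, and lower semicontinuity under weak convergence. We also use that, for independent $X_1,\dots,X_n$ and any $Y$,
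$$\sum_jI(Y;X_j)\le I(Y;X_1,\dots,X_n).\tag{2}$$
A *hash* is a function of the key that is uniform on a given finite set. One exists because the Gaussian law has no atoms.

### B.1 Two lemmas

**Lemma 8 (Information in the window).** *Every layer satisfies $I(S;\xi_1,\dots,\xi_W)\le WR$.*

*Proof.* We may assume $R<\infty$. Suppose first that $S$ is bounded. Write $S=V+GS'$, where $V$ and $G=A(\xi_1)\cdots A(\xi_W)$ depend only on the window $\xi_{1:W}$. The vector $S'$ is independent of the window and has the law of $S$.

Let $Z,Z_1,Z_2$ be independent standard Gaussian vectors, independent of the tokens. Since $\|G\|\le1$, given the window the vector $GZ_1+(I-GG^\top)^{1/2}Z_2$ has the law of $Z$. Adding an independent vector cannot decrease differential entropy $h$. Hence, for $\rho>0$,
$$h(S+\rho Z\mid\xi_{1:W})\ \ge\ h\big(G(S'+\rho Z_1)\mid\xi_{1:W}\big)\ =\ h(S+\rho Z)-WR.$$
All these entropies are finite, so $I(S+\rho Z;\xi_{1:W})\le WR$. Lower semicontinuity as $\rho\to0$ gives the claim.

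In general, replace $A$ by $\kappa A$ with $0<\kappa<1$, and $\phi$ by $\phi\,\mathbf 1\{\|\phi\|\le L\}$. The new state is bounded, and the new rate is $R+N\log(1/\kappa)$. Let $L\to\infty$ and then $\kappa\uparrow1$. The state converges almost surely to $S$: first by dominated convergence, since the terms of (1) form a bounded sequence, and then by Abel's theorem. Apply lower semicontinuity at each limit. ∎

The second lemma is a form of the inequality of Bretagnolle and Huber (1979).

**Lemma 9 (A common neighbor).** *For probability measures $P,P',Q$,*
$$\int\min\{(1-\epsilon)\,dP,\ \epsilon\,dP'\}\ \ge\ \epsilon(1-\epsilon)\,e^{-\mathrm{KL}(Q\|P)-\mathrm{KL}(Q\|P')}.$$

*Proof.* Assume both divergences are finite, and take densities $p,p',q$. The maximum of $(1-\epsilon)p$ and $\epsilon p'$ integrates to at most 1. By Cauchy–Schwarz, the left side is therefore at least $\epsilon(1-\epsilon)(\int\sqrt{pp'})^2$. By Jensen's inequality,
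$$\int\sqrt{pp'}\ \ge\ \mathbb E_Q\frac{\sqrt{pp'}}{q}\ \ge\ \exp\Big(-\tfrac12\mathrm{KL}(Q\|P)-\tfrac12\mathrm{KL}(Q\|P')\Big).\qquad∎$$

### B.2 Constant gates

**Proof of Proposition 1.** Let $(i,j)$ be a uniform ordered pair of distinct positions in $\{1,\dots,W\}$. For tokens $a,b$, define the mixtures
$$P_a=\mathbb E_{i}\,[S\mid\xi_i=a],\qquad Q_{ab}=\mathbb E_{i,j}\,[S\mid\xi_i=a,\ \xi_j=b].$$
Then $P_a$ is the law of the state given that the target token is $a$. By symmetry, $Q_{ab}=Q_{ba}$.

The vector $S^{(i)}=S-A^{i-1}\phi(\xi_i)$ does not depend on $\xi_i$. Put
$$K(b)=\mathbb E_{i,j}\,\mathrm{KL}\big([S^{(i)}\mid\xi_j=b]\ \big\|\ [S^{(i)}]\big).$$
Translating both laws by $A^{i-1}\phi(a)$ turns them into $[S\mid\xi_i=a,\xi_j=b]$ and $[S\mid\xi_i=a]$, and does not change their divergence. Convexity and the symmetry of $Q$ now give, for *every* pair $a,b$,
$$\mathrm{KL}(Q_{ab}\|P_a)\le K(b),\qquad\mathrm{KL}(Q_{ab}\|P_b)\le K(a).\tag{3}$$

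For a random token $\xi$, we have $\mathbb EK(\xi)=\mathbb E_{i,j}\,I(S;\xi_j\mid\xi_i)$. For each $i$, inequality (2), the chain rule and Lemma 8 give
$$\sum_{j\le W,\ j\ne i}I(S;\xi_j\mid\xi_i)\le I(S;\xi_{1:W})\le WR.$$
So $\mathbb EK(\xi)\le WR/(W-1)$. Both signs have probability at least $\epsilon$, and therefore
$$\mathbb E_x\big[K(x,+)+K(x,-)\big]\le\frac{W}{W-1}\cdot\frac R\epsilon.\tag{4}$$

Given the query $x$, no readout has error below $\int\min\{(1-\epsilon)\,dP_{(x,+)},\ \epsilon\,dP_{(x,-)}\}$. Apply Lemma 9 and (3) with $a=(x,+)$ and $b=(x,-)$. This integral is then at least $\epsilon(1-\epsilon)e^{-K(x,+)-K(x,-)}$. Average over $x$ and use Jensen's inequality with (4). ∎

**Proof of Proposition 2.** All estimates below hold once $C$ is large enough in terms of $\epsilon$ and $\zeta$. Set
$$\gamma=e^{-1/\tau},\qquad u=\zeta R,\qquad E=(1-5\zeta)R/\epsilon,\qquad B=\lceil\tau e^E\rceil.$$
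Note that $\sum_j\gamma^{j-1}=1/(1-\gamma)\le2\tau$. Let $\iota$ be a hash into $\{1,\dots,B\}$, and define the decayed histogram of exceptions
$$\beta=\sum_{j\ge1}\gamma^{j-1}\mathbf 1\{\eta_j=-1\}\,e_{\iota(x_j)}\in\mathbb R^B.$$

Let $N_1=\lceil(1-\zeta)N\rceil$ and $N_2=N-N_1\ge\zeta N/2$. Draw an $N_1\times B$ matrix $U_1$ of independent standard Gaussians and, independently, an $N_2\times B$ matrix $U_2$ of independent uniform signs. The write is
$$\phi(x,\eta)=\mathbf 1\{\eta=-1\}\,(U_1e_{\iota(x)},\ U_2e_{\iota(x)}),$$
so that $S=(U_1\beta,U_2\beta)$. It suffices to bound the error averaged over $U_1,U_2$. The readout estimates $\beta$ from the first block and corrects the queried entry using the second.

*Step 1: the size of $\beta$.* We have $\|\beta\|^2\le\sum_j\gamma^{j-1}\beta_{\iota(x_j)}$. Given $x_j$, the other tokens hit its bucket independently with probability $1/B$. Using $e^z-1\le(e-1)z$ on $[0,1]$,
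$$\mathbb E\,e^{\beta_{\iota(x_j)}}\le e\cdot\exp\big(2(e-1)\tau/B\big)\le e^2.$$
The weights $(1-\gamma)\gamma^{j-1}$ sum to 1, so convexity gives $\mathbb E\,e^{(1-\gamma)\|\beta\|^2}\le e^2$. Thus
$$\Pr\big(\|\beta\|^2>2\tau R^2\big)\le e^{2-R^2}.\tag{5}$$

*Step 2: a finite set of approximations.* Let $n=\lceil u\tau\rceil$. Split the distances $1,\dots,n$ into consecutive intervals of length $\lceil\tau e^{-u}\rceil$, with the last possibly shorter. There are at most $ue^u+2$ intervals. Form $\beta^\circ$ by dropping all tokens beyond distance $n$ and rounding each remaining weight down to the smallest weight in its interval.

Rounding changes each weight by a fraction at most $e^{-u}$. The dropped part is $\gamma^n\le e^{-u}$ times a vector with the law of $\beta$. By (5), outside an event of probability $2e^{2-R^2}$,
$$\|\beta-\beta^\circ\|\le\rho:=3R\sqrt\tau\,e^{-u}.\tag{6}$$

Let $k=\lfloor(1+\zeta)\epsilon n\rfloor$. By Chernoff's bound, the first $n$ tokens contain at most $k$ exceptions, outside an event of probability $e^{-\zeta^2\epsilon n/3}\le e^{-\zeta^3\epsilon N/3}$. Let $\mathcal C$ be the set of values $\beta^\circ$ can take in that case.

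Each value is determined by a multiset of at most $k$ pairs (interval, bucket), out of $D\le B(ue^u+2)$ pairs. Since $k\ge\epsilon u\tau$, we have $D/k\le4e^{E+u}/\epsilon$. Therefore
$$\log|\mathcal C|\le\log\binom{D+k}{k}\le k\big(E+u+\log(5e/\epsilon)\big)\le(1-3\zeta)uN.\tag{7}$$
The last step uses $k\le(1+\zeta)\epsilon(u\tau+1)$ and $(1+\zeta)\epsilon(E+u)\le(1-3.5\zeta)R$.

*Step 3: a coarse estimate.* Let $\hat\beta$ minimize $\|U_1\beta-U_1v\|$ over $v\in\mathcal C$. Condition on tokens for which (6) holds and $\beta^\circ\in\mathcal C$. For a fixed $w\neq0$, the ratio $\|U_1w\|^2/\|w\|^2$ is chi-squared with $N_1$ degrees of freedom. We use the Chernoff bounds
$$\Pr(\chi^2_m\ge4m)\le e^{-m/2},\qquad\Pr(\chi^2_m\le tm)\le(et)^{m/2}.$$

The first gives $\|U_1(\beta-\beta^\circ)\|\le2\rho\sqrt{N_1}$ outside probability $e^{-N_1/2}$. Put $\rho'=2\sqrt e\,\rho\,e^{(1-\zeta)u}$. For each $v\in\mathcal C$ with $\|\beta-v\|>\rho'$, the second gives
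$$\Pr\big(\|U_1(\beta-v)\|\le2\rho\sqrt{N_1}\big)\le e^{-(1-\zeta)uN_1}\le e^{-(1-2\zeta)uN}.$$
By (7) and a union bound, outside a further probability $e^{-\zeta uN}$,
$$\|\beta-\hat\beta\|\le\rho'\le10R\sqrt\tau\,e^{-\zeta^2R}.\tag{8}$$

*Step 4: the queried entry.* Let $a=\iota(x_\Delta)$ and $\omega=e^{-\zeta^2R/2}$. The assumption on $W$ gives $\omega\le\gamma^W$. The readout computes
$$T=\hat\beta_a+N_2^{-1}\big\langle U_2e_a,\ U_2\beta-U_2\hat\beta\big\rangle$$
and declares an exception if $T\ge2\omega/3$. We have
$$T-\beta_a=N_2^{-1}\sum_{i\le N_2}\sum_{b\ne a}(U_2)_{ia}(U_2)_{ib}\,(\beta-\hat\beta)_b.$$
The products $(U_2)_{ia}(U_2)_{ib}$ are independent uniform signs given $(\beta,\hat\beta,a)$. On the event (8), Hoeffding's inequality yields
$$\Pr\big(|T-\beta_a|\ge\omega/3\big)\le2\exp\Big(-\frac{\omega^2N_2}{18\rho'^2}\Big)\le2\exp\Big(-\frac{\zeta e^{\zeta^2R}}{3600R}\Big).$$

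Suppose $|T-\beta_a|<\omega/3$. If the target is an exception, then $\beta_a\ge\omega$ and the answer is correct. Otherwise the answer is wrong only if $\beta_a\ge\omega/3$. Since $\mathbb E[\beta_a\mid\eta_\Delta=1]\le2\tau/B\le2e^{-E}$, Markov's inequality bounds the probability of this case by $6e^{-E}/\omega$.

Each of the five other failure probabilities in Steps 2–4 is at most $e^{-E}$, because $N=R\tau$ and $\tau,R\ge C$. Hence
$$\mathrm{Err}\le11\,e^{-E+\zeta^2R/2}\le e^{-(1-6\zeta)R/\epsilon}.\qquad∎$$

**Proof of Proposition 4.** Take $k$ disjoint blocks of $B=\lfloor N/k\rfloor$ coordinates. A hash assigns to each key independent uniform coordinates $\iota_1(x),\dots,\iota_k(x)$, one per block. It also assigns an independent uniform permutation $a_1(x),\dots,a_k(x)$ of the numbers $\log(k/1),\dots,\log(k/k)$.

An exception adds $a_i(x)$ to coordinate $\iota_i(x)$ for each $i$. Other tokens write nothing. On query $x$, the readout declares an exception if
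$$S_{\iota_i(x)}\ge\gamma^Wa_i(x)\quad\text{for all }i.$$
All writes are nonnegative, so no exception in the window is missed.

Now condition on $\Delta$, on $x_\Delta$ and on $\eta_\Delta=1$, and put $Y_i=S_{\iota_i(x_\Delta)}$. Let $a$ be uniform on the $k$ amplitudes. For fixed $t_1,\dots,t_k\ge0$, token $j\ne\Delta$ contributes to $\mathbb E\,e^{-\sum_it_iY_i}$ the factor
$$1-\frac\epsilon B\sum_i\mathbb E\big(1-e^{-t_i\gamma^{j-1}a}\big)+O(\gamma^{j-1}/B^2).$$
Take logarithms and use $\tau/B\to k/R$. Uniformly in the conditioning,
$$\mathbb E\,e^{-\sum_it_iY_i}\ \longrightarrow\ \prod_i\exp\Big(-\frac{\epsilon k}R\int_0^\infty\mathbb E\big(1-e^{-t_ie^{-v}a}\big)\,dv\Big).$$
So the $Y_i$ converge jointly in law to independent copies of $\sum_ma^{(m)}e^{-v_m}$. Here $(v_m)$ is a Poisson process on $[0,\infty)$ of rate $\epsilon k/R\le1$, and the $a^{(m)}$ are independent copies of $a$.

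Since $\Pr(a>z)\le e^{-z}$, this sum is stochastically dominated by the same sum with rate 1 and standard exponential marks. The latter has Laplace transform
$$\exp\Big(-\int_0^\infty\frac{te^{-v}}{1+te^{-v}}\,dv\Big)=\frac1{1+t},$$
so it is standard exponential. As $\gamma^W\to1$, the portmanteau theorem bounds the limit superior of the false positive probability by $\prod_ie^{-a_i}=k!/k^k$. ∎

### B.3 Selective gates and depth

**Proof of Proposition 5.** Group tokens into classes according to the value of $A$, and discard classes of probability zero. Let $\pi$ be the token law, $c(a)$ the class of token $a$, and $p_c$ the probability of class $c$. Let $\mathbf c$ be the sequence of classes in the window, and $n_c$ the number of occurrences of $c$.

We reveal $\mathbf c$ to the readout, which can only help it. Given $\mathbf c$, the tokens are still independent, and
$$S=\sum_{j\le W}G_j\phi(\xi_j)+G_{W+1}S'$$
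with deterministic matrices $G_j$ and $S'$ independent of the window. The state is thus additive again.

*Step 1: reduction to well-represented classes.* Given $\mathbf c$, let $P_a$ be the average of $[S\mid\xi_i=a]$ over the window positions $i$ of class $c(a)$. The joint law of $(\mathbf c,\xi_\Delta,S)$ is
$$\Pr(\mathbf c)\ \pi(da)\ \frac{n_{c(a)}}{Wp_{c(a)}}\ P_a(ds).$$
Call a class *good* if $n_c-1\ge(1-\theta)Wp_c$, which implies $n_c\ge2$. Call a key $x$ good if the classes of both $(x,+)$ and $(x,-)$ are good. With $x$ and $\mathbf c$ drawn independently, the joint law gives
$$\mathrm{Err}\ge(1-\theta)\,\mathbb E\Big[\mathbf 1\{x\text{ good}\}\int\min\{(1-\epsilon)\,dP_{(x,+)},\ \epsilon\,dP_{(x,-)}\}\Big].\tag{9}$$

Class $c$ is bad with probability at most $4/(\theta^2Wp_c)$. This follows from Chebyshev's inequality if $\theta Wp_c\ge2$, and the bound exceeds 1 otherwise. An independent token therefore lies in a bad class with probability at most $4M/(\theta^2W)=\epsilon\theta$. Both signs have probability at least $\epsilon$, so $\Pr(x\text{ good})\ge1-\theta$.

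*Step 2: the common neighbor.* Fix $\mathbf c$. Let $J$ contain one uniformly chosen position from each class that occurs, chosen independently. Let $S^{(J)}=S-\sum_{i\in J}G_i\phi(\xi_i)$. For $b$ in a good class, choose $j$ uniformly among the positions of that class outside $J$, and set
$$K(b)=\mathbb E_{J,j}\,\mathrm{KL}\big([S^{(J)}\mid\xi_j=b]\ \big\|\ [S^{(J)}]\big).$$
Set $K=0$ on bad classes.

For $a,b$ in good classes, let $Q_{ab}$ be the average of $[S\mid\xi_i=a,\xi_j=b]$ over ordered pairs of distinct positions with classes $c(a),c(b)$. Then $Q_{ab}=Q_{ba}$. We obtain a uniform such pair by taking $i\in J$ of class $c(a)$ and taking $j$ as above.

Adding back the terms in $J$, with $\xi_i=a$, adds the same independent vector to both laws in the definition of $K$. By data processing and convexity, (3) holds again.

*Step 3: the information bound.* With $\mathbf c$ still fixed, (2) and the chain rule give
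$$\int K\,d\pi=\mathbb E_J\sum_{c\text{ good}}\frac{p_c}{n_c-1}\sum_{\substack{j\notin J\\ j\text{ of class }c}}I(S;\xi_j\mid\xi_J)\ \le\ \frac{I(S;\xi_{1:W})}{(1-\theta)W}.$$
Since $\mathbf c$ is a function of the window, $I(S;\xi_{1:W}\mid\mathbf c)\le I(S;\xi_{1:W})\le WR$. Averaging over $\mathbf c$,
$$\mathbb E\big[K(x,+)+K(x,-)\big]\le\frac R{(1-\theta)\epsilon}.$$
Conditioning on a good key increases this bound by a factor of at most $1/(1-\theta)$. Apply Lemma 9 inside (9), and then Jensen's inequality conditional on a good key. ∎

**Proof of Proposition 6.** Let $\iota$ be a hash into $\{1,\dots,N\}$. A token changes only coordinate $\iota(x)$, by
$$s\leftarrow\epsilon s\quad\text{if }\eta=-1,\qquad s\leftarrow(1-\epsilon)s+\epsilon\quad\text{if }\eta=1.$$
The transition is diagonal, takes at most $2N$ values, and has rate $H(\epsilon)$.

The partial sums of (1) increase and lie in $[0,1]^N$, so they converge. Almost surely, each coordinate has received infinitely many exceptions. The first map sends $[0,1]$ into $[0,1)$, and both maps preserve $[0,1)$. So the coordinate is below 1 at all times.

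It follows that a coordinate is below $\epsilon$ exactly when its latest token was an exception. The readout tests whether $S_{\iota(x_\Delta)}<\epsilon$. It is correct unless a more recent token shares the bucket, which has probability at most $\mathbb E(\Delta-1)/N\le W/(2N)$.

For the converse, Fano's inequality, (2) and Lemma 8 give
$$H(\mathrm{Err})\ \ge\ H(\epsilon)-\frac1W\sum_{j\le W}I(S;\eta_j\mid x_j)\ \ge\ H(\epsilon)-\frac1W\sum_{j\le W}I(S;\xi_j)\ \ge\ H(\epsilon)-R.\qquad∎$$

**Proof of Proposition 7.** Choose integers $m$ and $B$ with $m\to\infty$, $B/W\to\infty$ and $B(m+1)\le N$. Let $\iota$ be a hash into $\{1,\dots,B\}$. Both layers start at zero.

The first layer has transition $I$ and counts the tokens in each bucket. The second is a $B\times m$ array with scalar gate $\gamma=e^{-R/(Bm)}$, so its rate is $R$. A token increments the counter of its bucket. It then adds $\eta$ to the cell in row $\iota(x)$ whose column is that counter modulo $m$. The readout locates the cell for the query in the same way, without incrementing, and returns its sign.

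With probability at least $1-W/B$, no more recent token shares the target's bucket. The cell then equals $\gamma^{\Delta-1}(\eta_\Delta+Y)$, where for every $\ell\ge W$
$$|Y|\le\sum_{i\ge1}\gamma^{T_1+\dots+T_i}.$$
The $T_i$ are the gaps between earlier visits to this cell, with the context extended to the infinite past. They are independent, and each is a sum of $m$ independent geometric variables of mean $B$.

Thus $T_i/(Bm)$ has mean 1 and variance at most $1/m$, and $\gamma^{T_i}\to e^{-R}<1/2$ in $L^1$. For large $m$, the $i$th term of the series has mean at most $2^{-i}$. The series therefore converges in $L^1$, as $N\to\infty$, to $e^{-R}/(1-e^{-R})<1$. So $|Y|<1$ with probability tending to 1, uniformly in $\ell$, and in that case the sign is $\eta_\Delta$. ∎
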